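# Approximating the Macro Charge of Latent k-Hop Recall: A Θ(k) Threshold Unless P = NP

Claude

*Autonomous unpublished manuscript*

## Abstract

If a graph sets the storage price of latent multi-hop recall, can that price be computed from the graph? Recent work charges a workload of $k$-hop queries $H-S$ table entries, where $H$ counts (fact, position) pairs and $S$ is the largest saving available from macros. It estimates this charge greedily, with no guarantee. We determine, up to an absolute constant, how well any efficient method can do unless P = NP. For an explicit list of queries with unique witnesses, a deterministic polynomial-time algorithm based on noncommutative rank comes within a factor $2k$ of the optimum, whereas $H$ can be off by about $k^2/4$. The same algorithm comes within a factor 2 when all hops share one table, as under chain of thought. Conversely, for every fixed $k\ge35$ and small $\xi>0$, it is NP-hard to tell whether the charge is at most $4+\xi$ or at least $\lfloor k/7\rfloor-\xi$ entries per fact, even on functional graphs. Exact computation is polynomial at $k=2$ and NP-hard from $k=3$. These results concern entry counts, and do not bound the parameters of unrestricted transformers.

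## 1 Introduction

A network that answers a chain of relations in one forward pass may have to store a fact at several depths (Johnston & Belrose, 2025). Anonymous (2026) makes this cost depend on the workload. Each witness path is cut into macros, and each macro is paid for once in every slot where it occurs. The cheapest cutting costs $H-S$ entries. On functional graphs, Theorems 1 and 2(i) of that paper identify $H-S$ as the least entry count of a position-factorized memory that answers every retained query.

To use this formula one has to minimize over all cuttings. That paper substitutes a greedy decomposition, checks its optimality on four toy graphs, and leaves the general gap open (its Remark 4). We ask how far any efficient replacement can narrow the gap.

The problem has two parts: choosing the macros, and making their occurrences fall into the same slots. The first can be solved within a factor two. The second is essentially as hard to approximate as it could be.

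1. **An algorithm.** For consistent witnesses, which include unique witnesses, Theorem 1 finds in polynomial time a decomposition with fewer than twice the optimal number of distinct macros. Its slot charge is less than $2k(H-S)$. The support count $H$ has worst-case ratio $\lfloor k^2/4\rfloor$ for $k\ge4$ (Proposition 1).
2. **A lower bound of the same order.** For fixed $k\ge35$, Theorem 2 rules out every factor below $\lfloor k/7\rfloor/4$ unless P = NP. It also rules out every constant-factor approximation of the credit $S$. Both statements hold on functional graphs.
3. **Skewed workloads.** For unique witnesses and any explicitly listed query distribution, Corollary 1 also chooses which queries to retain. It loses a factor $4k$ in charge and a factor 2 in discarded mass, and needs no pair-balance assumption.
4. **Short queries.** With consistent witnesses, the exact charge is computable in polynomial time for $k=2$ and is NP-hard for every $k\ge3$ (Proposition 2).

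## 2 Related Work

Nichani et al. (2025) and Ravfogel et al. (2026) bound the size of factual memories, without optimizing over a given workload. Approximation results for smallest grammars (Charikar et al., 2005) count total rule length and allow nested rules. Our shared-table count is the combinatorial rank of a set of words, which is NP-hard to compute (Néraud, 1990). We know of no earlier constant-factor algorithm for it, and of no earlier approximation or hardness result for the slot charge. Slot alignment resembles shortest common supersequence, for which Jiang & Li (1995) exclude constant factors when string lengths are unbounded. Here we need a gap linear in a fixed string length.

Our algorithm combines subgroup graphs (Stallings, 1983), the rigidity theorem of Jaikin-Zapirain (2024), and noncommutative rank computation (Garg et al., 2020; Ivanyos et al., 2018). Our reduction starts from the 2-to-1 Games Theorem (Dinur et al., 2018; Khot et al., 2023) and borrows several ideas. Cyclically shifted long codes appear in Svensson (2013), under the Unique Games Conjecture. Moving completeness errors onto vertices follows Khot & Regev (2008). Paying a factor two to dispense with that conjecture follows Bhangale & Khot (2019). Our mixed views resemble the prover systems of Feige (1998) and Chan (2016), and we decode them with the junta theorem of Austin (2016).

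## 3 A Theory of Computable Charges

### 3.1 Setup

A corpus graph has entities $V$, relations $R$, and facts $E\subseteq V\times R\times V$. It is *functional* if each (entity, relation) pair has at most one successor. A query consists of a head and a string of at most $k$ relations. A *witness* is a path from the head that follows those relations.

**Definition 1 (Workload).** *Fix one witness for each retained query and read it as a word over the alphabet $E$. The workload $C$ is the nonempty set of these words, given as an explicit list. Unused facts are deleted from $E$. The witnesses are consistent if any two of their subpaths with the same endpoints and relation string are equal.*

Unique witnesses are consistent, since exchanging two such subpaths would produce a second witness. The same exchange shows that lexicographically least witnesses are consistent in any graph.

**Definition 2 (Slot charge and shared-table count).** *A decomposition $\mathcal D$ cuts each word of $C$ into nonempty pieces. If $x$ is the $i$-th piece of a word, that word uses the entry $x@i$. Let $H^{\mathcal D}$ count distinct entries and $M^{\mathcal D}$ count distinct pieces. Cutting into single facts gives the charge $H$. Put*

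$$H^*=H-S=\min_{\mathcal D}H^{\mathcal D},\qquad M^*=\min_{\mathcal D}M^{\mathcal D}.$$

For consistent witnesses, pieces correspond exactly to labeled macro-facts, so $H$ and $S$ are the quantities of Anonymous (2026). The count $M^*$ applies when a single table can be reread at every step. The cuts may depend on the whole query, and parsing is not included in either count.

**Definition 3 (Workload rank).** *Let $F$ be the free group on $E$. The rank $\rho(C)$ is the least number of generators of a subgroup of $F$ containing $C$.*

This is a macro count in which macros may also be run backwards and cancelled. For example, the four witnesses $ac,ad,bc,bd$ through a hub need only three generators, because $bd=(bc)(ac)^{-1}(ad)$. The definitions give

$$\rho(C)\le M^*\le H^*,\qquad H^{\mathcal D}\le kM^{\mathcal D}.\tag{1}$$

### 3.2 Upper bound

**Theorem 1 (Decomposition by rank).** *Given a workload with consistent witnesses, a deterministic algorithm computes $\rho=\rho(C)$ and a decomposition $\mathcal D$ with $M^{\mathcal D}\le2\rho-1$. In particular,*

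$$M^{\mathcal D}<2M^*,\qquad H^{\mathcal D}<2k\,(H-S).$$

*The running time is polynomial in the total length of the workload, even if $k$ is part of the input.*

The proof (Appendix B) uses rank tests over a skew field to decide which prefixes to merge. The merged prefixes form an automaton with at most $\rho$ independent cycles. Cutting at its root and branching states gives ordinary forward macros.

Anonymous (2026) also minimizes over the retained set. For unique witnesses and a query distribution $\mu$, the resulting charge is

$$\widetilde H^{\varepsilon}=\min\{H^*(C):\mu(C)\ge1-\varepsilon\}.$$

**Corollary 1 (Arbitrary query masses).** *Suppose witnesses are unique and $\mu$ is an explicit list with rational masses. For rational $0<\varepsilon<1/2$, one can find in polynomial time a set of mass at least $1-2\varepsilon$ and a decomposition of it with charge at most $4k\widetilde H^{\varepsilon}$.*

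### 3.3 Credit ceiling and lower bound

We first record how much is at stake in the choice of decomposition.

**Proposition 1 (Credit ceiling).** *For $k\ge4$, the supremum of $H/(H-S)$ over workloads with consistent witnesses is $\lfloor k^2/4\rfloor$.*

Theorem 1 reduces this quadratic uncertainty to a linear one. The linear factor cannot be removed.

**Theorem 2 (Hardness of the slot charge).** *Fix $k\ge35$ and $0<\xi<1/2$, and put $\ell=\lfloor k/7\rfloor$. For workloads of at most $k$ hops on functional graphs, it is NP-hard to distinguish*

$$H-S\le(4+\xi)|E|\qquad\text{from}\qquad H-S\ge(\ell-\xi)|E|.$$

*This remains true under the promise that $H$ lies between $(\ell-\xi)|E|$ and $(\ell+\xi)|E|$.*

**Corollary 2 (Limits of efficient prediction).** *Fix $k\ge35$ and assume P ≠ NP. Even on functional graphs, no polynomial-time algorithm approximates $H-S$ within a constant smaller than $\lfloor k/7\rfloor/4$, or approximates $S$ within any constant.*

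Anonymous (2026) calls $\max\{0,H-S-|E|\}$ the latent premium and places it between $0$ and $(k-1)|E|$. Theorem 2 says that a premium of about $3|E|$ cannot be efficiently distinguished from one of about $k|E|/7$. Width and witness selection play no role, since the hard graphs have no branching.

In the reduction (Appendix C), a query visits $\ell$ large bundles of facts separated by cheap linking facts. Cutting the links in different ways moves the bundles between slots. A good labeling of the underlying game yields a layout with about four slots per bundle. If no good labeling exists, every substantial set of bundles contains all the bundles of some query. Such a set cannot be served from fewer than $\ell$ slots.

### 3.4 Short queries

**Proposition 2 (Exact computation).** *For consistent witnesses and $k=2$, an optimal decomposition can be found in polynomial time. For every $k\ge3$, computing $H-S$ is NP-hard, even on functional graphs.*

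Proofs of both propositions and of Corollary 2 are in Appendix A.

## 4 Conclusion and Future Work

For explicit workloads with consistent witnesses, the best polynomial-time approximation ratio for the macro charge is $\Theta(k)$ unless P = NP. Sharing one table across hops brings the ratio down to at most 2.

The upper and lower constants for the slot charge still differ by a factor of about 56. The hard workloads are synthetic, so the theorem does not show that greedy decomposition performs badly on any particular dataset. We leave open the best constant, the approximability at small $k\ge3$, and the joint optimization of witnesses and macros.

## A Short proofs deferred from §3

**Proof of Proposition 1.** Take an optimal decomposition. An entry in slot 1 starts at position 1, so it accounts for at most $k\le\lfloor k^2/4\rfloor$ (fact, position) pairs. An entry of length $j$ in a later slot starts at one of the positions $2,\dots,k-j+1$. It accounts for at most $j(k-j)\le\lfloor k^2/4\rfloor$ pairs. Summing over entries gives the upper bound.

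For tightness, take a stem of $\lceil k/2\rceil$ facts ending at a hub, and $N$ disjoint branches of $\lfloor k/2\rfloor$ facts leaving it. Give all facts distinct relations. Each witness is a nonempty suffix of the stem followed by a whole branch. Then $H\ge N\lfloor k^2/4\rfloor$, while cutting at the hub gives $H^*\le N+k$. Let $N\to\infty$. □

**Proof of Corollary 2.** The ratio $(\ell-\xi)/(4+\xi)$ tends to $\ell/4$ as $\xi\to0$. The two cases of Theorem 2 also have $S\ge(\ell-4-2\xi)|E|$ and $S\le2\xi|E|$, respectively. Since $\ell\ge5$, the ratio of these bounds tends to infinity. □

**Proof of Proposition 2.** Let $k=2$. A one-hop witness $a$ forces the entry $a@1$. A two-hop witness $ab$ costs one private entry unless both $a@1$ and $b@2$ are stored. We therefore choose single-fact entries at unit cost and earn one unit for each witness whose two entries are chosen. This is the selection problem of Rhys (1970), solved by one minimum cut.

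For $k\ge3$, reduce from vertex cover in a graph $\Gamma$. Use one entity, with distinctly labeled loops $a,a'$ and two further loops $v,b_v$ for each vertex $v$ of $\Gamma$. Include the witnesses $a$ and $a'$, and those in the table. The last row is included once per edge $uv$, in an arbitrary orientation.

| Witness | Every cutting uses one of these entries |
|---|---|
| $a'b_v$ | $b_v@2,\ a'b_v@1$ |
| $ab_vv$ | $v@3,\ ab_v@1,\ b_vv@2,\ ab_vv@1$ |
| $avb_v$ | $av@1,\ vb_v@2,\ b_v@3,\ avb_v@1$ |
| $auv$ | $u@2,\ v@2,\ uv@2,\ auv@1$ |

The lists in the first three rows are pairwise disjoint. They are also disjoint from the edge lists and from $\{a@1,a'@1\}$. Replacing each used entry of an edge list by its vertex, or by an endpoint of its edge, gives a vertex cover. Hence $H^*\ge2+3|V(\Gamma)|+\mathrm{vc}(\Gamma)$.

Equality is attained by storing $a@1$ and $a'@1$, the entries $b_v@2,v@3,av@1$ for every $v$, and $v@2$ for each $v$ in a minimum cover. □

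## B Proof of Theorem 1 and Corollary 1

**B.1 (Cited results).** Let $\mathbb D$ be the free skew field over $\mathbb Q$ on the variables $E$. It is also the universal skew field of fractions of the group ring $\mathbb QF$. All vector spaces below are left $\mathbb D$-spaces. The Fox derivative $d:F\to\mathbb D^E$ is determined by

$$d(e)=\mathbf 1_e,\qquad d(gh)=d(g)+g\,d(h),$$

where $\mathbf 1_e$ is a standard basis vector.

**Fact 1 (Jaikin-Zapirain, 2024).** *For finite $C\subseteq F$, let $\mathcal U$ be the span of $\{d(w):w\in C\}$, and let $K=\{g\in F:d(g)\in\mathcal U\}$. Then $K$ is a subgroup containing $C$, and*

$$\operatorname{rank}K=\dim\mathcal U=\rho(C).$$

To match that paper's language, identify the augmentation ideal with $(\mathbb QF)^E$ by $g-1\mapsto d(g)$. Its Theorem 1.1 and Lemma 2.1 identify $K$ as the $L^2$-closure of $\langle C\rangle$. This closure is the largest overgroup of minimum rank (Corollary 1.5 and the statement following it). Corollary 1.2 then shows that the derivatives of a free basis of $K$ are independent.

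**Fact 2 (Garg et al., 2020; Ivanyos et al., 2018).** *The rank over $\mathbb D$ of a matrix whose entries are affine-linear in the variables, with rational coefficients, is computable in deterministic polynomial time.*

**B.2 (Comparing prefixes).** Let $\Pi$ be the set of all prefixes of witnesses, including the empty word $1$ and the witnesses themselves. Put $\bar d(x)=x^{-1}d(x)$. The product rule gives

$$e\,\bar d(xe)=\bar d(x)+\mathbf 1_e,\qquad d(xy^{-1})=x\big(\bar d(x)-\bar d(y)\big).\tag{2}$$

Thus $Kx=Ky$ exactly when $\bar d(x)-\bar d(y)\in\mathcal U$. The vectors $\bar d(w)$, $w\in C$, also span $\mathcal U$.

Work in the space with basis $\{\mathbf 1_e:e\in E\}\cup\{[x]:x\in\Pi\}$. Form a matrix $A$ with three kinds of rows:

$$[1];\qquad e[xe]-[x]-\mathbf 1_e\quad(xe\in\Pi);\qquad [w]\quad(w\in C).$$

Consider the surjection onto $\mathbb D^E$ that fixes each $\mathbf 1_e$ and sends $[x]$ to $\bar d(x)$. Its kernel has dimension $|\Pi|$. By (2), the $|\Pi|$ rows of the first two kinds lie in this kernel. They are triangular with respect to prefix length, so they form a basis of it. It follows that

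$$\operatorname{rank}A=|\Pi|+\rho,\qquad Kx=Ky\iff[x]-[y]\text{ lies in the row space of }A.$$

Every entry of $A$ is $0$, $\pm1$, or a variable. By Fact 2, we can compute $\rho$ and decide all these coset equalities with $O(|\Pi|^2)$ polynomial-time rank computations.

**B.3 (The automaton).** Take one state for each coset $Kx$ with $x\in\Pi$. For each prefix $xe$, draw an arc labeled $e$ from $Kx$ to $Kxe$, keeping one copy of each arc. Every witness traces a closed walk from the root $o=K$. Every state has out-degree at least one.

This automaton is a connected subgraph of the Schreier graph of $K$, whose fundamental group is $K$. Extend a spanning tree of the automaton to one of the Schreier graph. The automaton's non-tree arcs then give part of a free basis of $K$. Counting them,

$$\operatorname{out}(o)+\sum_{p\ne o}\big(\operatorname{out}(p)-1\big)\le\rho.\tag{3}$$

**B.4 (Cutting).** Mark the root and every state of out-degree at least two. Cut each witness whenever its walk reaches a marked state. Each piece is determined by its first arc, because the walk has no choice until the next marked state. Since $t\le2(t-1)$ for $t\ge2$, inequality (3) gives

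$$M^{\mathcal D}\le\sum_{p\text{ marked}}\operatorname{out}(p)\le\operatorname{out}(o)+2\big(\rho-\operatorname{out}(o)\big)\le2\rho-1.$$

Together with (1), this proves Theorem 1. □

**B.5 (Choosing the retained set).** Let $Q$ be the support of $\mu$. By Fact 1, $C\mapsto\rho(C)$ is the rank function of a family of vectors, so it is submodular. For each $h\in\{1,\dots,|Q|\}$, minimize

$$\rho(C)+\frac h\varepsilon\big(1-\mu(C)\big)$$

over $C\subseteq Q$. Submodular minimization takes polynomial time given a value oracle (Grötschel et al., 1981), and B.2 supplies the oracle.

One value of $h$ equals $\widetilde H^\varepsilon$. For that value, (1) shows that the minimum is at most $2h$. Its minimizer therefore has $\rho(C)\le2h$ and $\mu(C)\ge1-2\varepsilon$. Among the sets found with mass at least $1-2\varepsilon$, choose one of least rank and apply Theorem 1. This proves Corollary 1. □

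## C Proof of Theorem 2

**C.1 (Cited results).** A *2-to-1 game* has disjoint sets of left and right vertices and a list of constraints $c=(u,v,\pi_c)$, with positive rational weights summing to one. Here $u$ is a left vertex, $v$ is a right vertex, and $\pi_c:[2\sigma]\to[\sigma]$ is exactly two-to-one. A labeling $\varphi$ takes values in $[\sigma]$ on the left and $[2\sigma]$ on the right. It satisfies $c$ if $\pi_c(\varphi(v))=\varphi(u)$. The value of the game is the largest weight that a labeling satisfies.

**Fact 3 (Dinur et al., 2018; Khot et al., 2023).** *For every $\delta>0$ there is a constant $\sigma$ for which it is NP-hard to distinguish 2-to-1 games of value at least $1-\delta$ from those of value at most $\delta$.*

**Fact 4 (Austin, 2016).** *For all $q,\tau>0$ there is an integer $t=t(q,\tau)\ge1$ with the following property. Let $\Lambda$ be any finite set, and let $G:(\mathbb R/q\mathbb Z)^\Lambda\to[0,1]$ be 2-Lipschitz for the supremum metric. Then $G$ is within $\tau$ in $L^1$, under the uniform measure, of its conditional expectation on some set of at most $t$ coordinates.*

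We rely on the fact that $t$ does not depend on $\Lambda$.

**C.2 (Concentrating the violated constraints).**

**Lemma 1.** *For every $\eta>0$ there is a constant $\sigma$ for which it is NP-hard to distinguish the following cases for 2-to-1 games.*

- *Yes: there are a labeling and a set $U_0$ of left vertices such that the constraints meeting $U_0$ have weight at most $\eta$, and all other constraints are satisfied.*
- *No: the value is at most $\eta$.*

*Proof.* Put $D=\lceil2/\eta^2\rceil$ and apply Fact 3 with $\delta=\min\{\eta/D,\eta^2/2\}$. Draw a left vertex $u$ from its marginal distribution, and then $D$ independent constraints at $u$. This $D$-tuple is a new left vertex. Choose one of its members uniformly, and join the tuple to that member's right vertex with that member's map. This defines the new game.

In the Yes case, label each tuple as $u$ was labeled. Let $U_0$ consist of the tuples containing a violated constraint. Its weight is at most $D\delta\le\eta$.

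In the No case, fix a labeling of the new game, and let $p$ be the fraction of satisfied constraints at a random tuple. Then $p^2$ is at most the fraction of ordered pairs of members whose projected right labels agree. For two distinct indices, agreement has probability at most $\delta$. Indeed, this probability is the expected value obtained in the old game by labeling each $u$ through a random incident constraint. Thus $\mathbb Ep\le\sqrt{1/D+\delta}\le\eta$. □

**C.3 (A gap for slot assignment).**

**Lemma 2.** *Fix $\ell\ge2$ and $0<\zeta<1$. The input is a finite set $Z$ with a probability weighting $\omega$, and a list $\mathcal T\subseteq Z^\ell$ in which every element occurs in every place. It is NP-hard to distinguish the following cases.*

- *Yes: there are sets $P_z\subseteq\{2,\dots,6\ell+1\}$ with $\sum_z\omega(z)|P_z|\le4+\zeta$ such that every $(z_1,\dots,z_\ell)\in\mathcal T$ has a choice of $s_j\in P_{z_j}$ with $s_1\le3\ell+1$ and $s_{j+1}-s_j\in\{2,3,4\}$.*
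- *No: every $Z'\subseteq Z$ of weight at least $\zeta$ contains all the terms of some member of $\mathcal T$.*

*Proof.* Choose, in order,

$$q=3\ell,\quad m=\lceil4\ell/\zeta\rceil,\quad\tau=\frac{(\zeta/2)^\ell}{2\ell},\quad t=t(q,\tau),\quad\eta=\frac{\zeta}{8qm^2t^2}.$$

Start with a game from Lemma 1. For each constraint $c$, fix a permutation $\hat\pi_c$ of $[2\sigma]$ with $\lceil\hat\pi_c(b)/2\rceil=\pi_c(b)$. Put $\Lambda=[2\sigma]^m$.

*Step 1 (construction).* Draw $m$ independent constraints $c_i=(u_i,v_i,\pi_{c_i})$. Their $i$-th *view* is

$$w_i=(i;\,v_1,\dots,v_{i-1},u_i,v_{i+1},\dots,v_m).$$

Let $\beta_i$ be the permutation of $\Lambda$ that applies $\hat\pi_{c_i}$ in coordinate $i$ and fixes the other coordinates.

The elements of $Z$ are pairs $(w,y)$, where $w$ is a view and $y\in\mathbb Z_q^\Lambda$. Their weights are those of the experiment that draws the constraints, a uniform index $i$, and a uniform $y$, and returns $(w_i,y)$.

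To form a member of $\mathcal T$, choose constraints $c_1,\dots,c_m$, distinct indices $i_1,\dots,i_\ell$, a vector $x\in\mathbb Z_q^\Lambda$, and vectors $\nu_1,\dots,\nu_\ell\in\{0,1\}^\Lambda$. Set $z_j=(w_{i_j},y_j)$, where

$$y_j\big(\beta_{i_j}(\lambda)\big)=x(\lambda)+3j+\nu_j(\lambda)\pmod q\qquad(\lambda\in\Lambda).\tag{4}$$

List all sequences obtained in this way. Since $q,m,\sigma$ are constants, the instance has polynomial size. Suitable choices of $i_j$ and $x$ put any element in any place $j$.

*Step 2 (completeness).* Let $\varphi$ and $U_0$ be as in Lemma 1. If the left vertex of a view $w$ is in $U_0$, put $P_{(w,y)}=\{2,\dots,2q+1\}$.

Otherwise $w$ has two *candidates* in $\Lambda$. Both carry $\varphi(v)$ at each right vertex $v$ of the view. At its left vertex $u$, they carry $2\varphi(u)-1$ and $2\varphi(u)$. Let $P_{(w,y)}$ consist of those $s\in\{2,\dots,2q+1\}$ congruent modulo $q$ to the value of $y$ at a candidate. This set has at most four elements, so the average size is at most $4+2q\eta\le4+\zeta$.

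For a sequence (4), put $\lambda^*=(\varphi(v_1),\dots,\varphi(v_m))$ and

$$s_j=x(\lambda^*)+3j+\nu_j(\lambda^*).$$

Choose the integer representative of $x(\lambda^*)$ so that $2\le s_1\le q+1$. The gaps lie in $\{2,3,4\}$, and $s_\ell\le2q-1$. If $u_{i_j}\notin U_0$, then $c_{i_j}$ is satisfied, so $\beta_{i_j}(\lambda^*)$ is a candidate of $w_{i_j}$. Hence $s_j\in P_{z_j}$ in all cases.

*Step 3 (short lists).* Suppose the game has value at most $\eta$, and let $\omega(Z')\ge\zeta$. Put $A_w=\{y:(w,y)\in Z'\}$. Call $w$ *heavy* if $A_w$ has density at least $\zeta/2$. A random view is heavy with probability at least $\zeta/2$. Therefore, with probability at least $\zeta/4$, at least $\zeta m/4\ge\ell$ of the views $w_1,\dots,w_m$ are heavy.

For heavy $w$, define a function on $(\mathbb R/q\mathbb Z)^\Lambda$ by

$$G_w(Y)=\min\big\{1,\max\{0,\,2-2\operatorname{dist}_\infty(Y,A_w)\}\big\}.$$

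It is 2-Lipschitz and equals one on the unit cubes centered at the points of $A_w$. Thus $\mathbb EG_w\ge\zeta/2$. Let $J_w\subseteq\Lambda$ be the set of at most $t$ coordinates given by Fact 4. For other views put $J_w=\varnothing$.

*Step 4 (the lists rarely meet).* For $i\ne i'$, we claim that

$$\Pr\big[\beta_i^{-1}(J_{w_i})\cap\beta_{i'}^{-1}(J_{w_{i'}})\ne\varnothing\big]\le t^2\eta.\tag{5}$$

Condition on all constraints except $c_i$. Now $w_i$ depends only on $u_i$, and $w_{i'}$ depends only on $v_i$. For each possible $u_i$, draw $a$ uniformly from $J_{w_i}$ and assign the label $\lceil a_i/2\rceil$. For each possible $v_i$, independently draw $b$ uniformly from $J_{w_{i'}}$ and assign the label $b_i$. Use arbitrary labels when a list is empty.

Suppose $\lambda$ lies in the intersection. With probability at least $t^{-2}$, the draws are $a=\beta_i(\lambda)$ and $b=\beta_{i'}(\lambda)$. Then $a_i=\hat\pi_{c_i}(\lambda_i)$ and $b_i=\lambda_i$, so $c_i$ is satisfied. No labeling has value above $\eta$, which proves (5).

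*Step 5 (finding a sequence).* Since $m^2t^2\eta<\zeta/4$, some choice of constraints has heavy views $w_{i_1},\dots,w_{i_\ell}$ whose sets $\beta_{i_j}^{-1}(J_{w_{i_j}})$ are pairwise disjoint. Let $X$ be uniform on $(\mathbb R/q\mathbb Z)^\Lambda$, and define $Y_j(\beta_{i_j}(\lambda))=X(\lambda)+3j$. Each $Y_j$ is uniform.

Replace each $G_{w_{i_j}}$ by its conditional expectation from Fact 4. The resulting functions of $X$ use disjoint coordinates, so they are independent. All functions take values in $[0,1]$, so each replacement changes the expected product by at most $\tau$. Hence

$$\mathbb E\prod_{j=1}^{\ell}G_{w_{i_j}}(Y_j)\ge(\zeta/2)^\ell-\ell\tau>0.$$

For some $X$, therefore, every $Y_j$ is at distance less than one from a point $y_j\in A_{w_{i_j}}$. These points satisfy (4) with $x=\lfloor X\rfloor$ and suitable $\nu_j$. They give a member of $\mathcal T$ inside $Z'$. □

**C.4 (The corpus graph).** Put $\theta=\xi/(\ell2^{k+1})$ and $\zeta=\theta/6$, and take an instance of Lemma 2. Let $n=|Z|$ and $N=C_0n^2$, where $C_0$ is a sufficiently large constant depending on $k$ and $\xi$. Set

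$$N_z=\lceil N\omega(z)+\zeta N/n\rceil.$$

Then

$$\zeta N/n\le N_z\le N\omega(z)+2\zeta N/n,\qquad N\le\sum_zN_z\le2N.\tag{6}$$

The entities are $\mathbb Z_n$. For each $a\in\mathbb Z_n$ there is a *link* relation $p_a:u\mapsto u+a$. Each $z$ also has $N_z$ *payload* relations of its own, which may be arbitrary permutations of the entities. Their $nN_z$ facts form the bundle of $z$. Write $B=n\sum_zN_z$, so that $|E|=B+n^2$.

For each $(z_1,\dots,z_\ell)\in\mathcal T$, retain all queries with any head and relation string

$$p_0^{3\ell}\;r_1\;(p_{a_1}p_0p_0)\;r_2\cdots(p_{a_{\ell-1}}p_0p_0)\;r_\ell,$$

where $r_j$ belongs to $z_j$ and the $a_j$ are arbitrary. These queries have $7\ell-3\le k$ hops, and there are polynomially many of them. The graph is functional.

Any choice of one fact from each of the $\ell$ bundles occurs in a witness, because the head and the shifts can be chosen to connect them. Thus every fact is used, and each payload fact occurs at exactly $\ell$ positions. We obtain $\ell B\le H\le\ell B+kn^2$. Since $B\ge C_0n^3$, the promise on $H$ holds.

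**C.5 (The Yes case).** For each listed sequence, take the slots $s_j$ from Lemma 2. Cut the initial $3\ell$ links into $s_1-1$ pieces. Cut the $j$-th block of three links into $s_{j+1}-s_j-1$ pieces. Make each payload fact a piece by itself. The $j$-th payload fact then lands in slot $s_j\in P_{z_j}$.

A piece consisting of links is determined by its head, first relation, and length. Such pieces contribute at most $k^2n^2$ entries. By (6),

$$H^*\le n\sum_zN_z|P_z|+k^2n^2\le(4+\zeta+2k\zeta)B+k^2n^2\le(4+\xi)|E|.$$

**C.6 (The No case).** Suppose some decomposition has $H^{\mathcal D}<(\ell-\xi/2)B$. For a payload fact $f$, let $P_f$ be the set of slots containing an entry whose only payload fact is $f$. That entry may also contain links. Since $\sum_f|P_f|\le H^{\mathcal D}$, at least $\xi B/(2\ell)$ facts have $|P_f|<\ell$.

There are at most $2^k$ slot sets. Hence one set $P$ with $|P|<\ell$ equals $P_f$ for at least $\theta B$ facts. Call these facts *eligible*. Let $Z'$ consist of the elements whose bundles are at least a $\theta/2$ fraction eligible. Those bundles contain at least $\theta B/2$ facts, so (6) gives

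$$\omega(Z')\ge\theta/2-2\zeta=\zeta.$$

By Lemma 2, some listed sequence lies inside $Z'$. Independently choose a uniform eligible fact $f_j$ from each of its bundles, and consider the witness through $f_1,\dots,f_\ell$. These facts cannot lie in $\ell$ different pieces, since that would require $\ell$ different slots in $P$. Thus some consecutive pair $(f_j,f_{j+1})$ always lies within a single entry.

On the other hand, all entries together contain fewer than $\ell H^{\mathcal D}<\ell^2B$ consecutive payload pairs. Each chosen bundle has at least $\theta\zeta N/2$ eligible facts. By a union bound over $j$, the probability of meeting such a pair is at most

$$\frac{\ell^3B}{(\theta\zeta N/2)^2}\le\frac{8\ell^3n}{\theta^2\zeta^2N}<1$$

for large $C_0$. This is a contradiction. Therefore $H^*\ge(\ell-\xi/2)B\ge(\ell-\xi)|E|$, which proves Theorem 2. □
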